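# Mode estimation on matrix manifolds: Short proofs of monotonic ascending and convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Modes of a density on a manifold can be sought by fixed-point iterations built from a model of the log-density gradient. Sasaki et al. (2022) stated that five such iterations are monotonically ascending. They treated four matrix manifolds by separate calculations, and obtained their main theorem, on general Riemannian manifolds, from a convergence theorem for the Fréchet mean. In this paper, we give direct proofs of both results at full strength. On the compact matrix manifolds, one line suffices, and the extra assumption made for the Grassmann manifold turns out to hold always. On a general manifold, the inequality that gives ascent also confines the iterates when it is read backwards, and the only geometric theorem needed is Hessian comparison. Convergence of the iterates then follows in a few lines. Finally, we show that the rank condition for convergence on the Stiefel manifold must be read uniformly in time.

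## 1 Introduction

Mean shift moves a point repeatedly to a weighted average of the data, and every move increases a kernel density estimate (Comaniciu and Meer, 2002). Subbarao and Meer (2009) carried the method over to Riemannian manifolds. Ashizawa et al. (2017) replaced the density estimate by a directly fitted gradient model, and Sasaki et al. (2022) introduced cheaper rules for four matrix manifolds.

The convergence analysis of Sasaki et al. (2022) consists of three theorems, whose numbering we keep. Theorem 1 gives monotonic ascending on the four matrix manifolds, and Theorem 2 deduces convergence of the iterates. Theorem 3, which appears under the heading "Main theorem", gives monotonic ascending of the rule of Ashizawa et al. (2017) on a general manifold. Their proof of Theorem 1 needs three separate computations, and their proof of Theorem 3 leaves the geometry to a theorem of Afsari et al. (2013).

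In this paper, we derive these results from the tangent inequality for convex functions. For Theorem 1, we apply it to the whole objective rather than to each kernel term. For Theorem 3, we apply it twice at the current iterate. Pointed at the *initial* point, it keeps the iterate near the data. Pointed at the *next* point, it reduces ascent to an estimate along a single geodesic. Neither the Fréchet mean nor a convergence theorem for gradient descent is used.

Furthermore, the argument closes two gaps in the earlier proof of Theorem 3, and yields convergence of the iterates in that setting, which had been left open. Theorem 2 needs a qualification. We prove it with the uniform rank bound on which its original proof relies. With full rank assumed only at each step, we prove it on the oblique and Grassmann manifolds and disprove it on the Stiefel manifold.

**Notations:** For matrices, $\langle A,B\rangle:=\mathrm{tr}(A^\top B)$ and $\|A\|_{\mathrm F}^2:=\langle A,A\rangle$. For a positive semidefinite $S$, we write $\|A\|_S^2:=\langle AS,A\rangle$. The symmetric and diagonal parts of a square matrix are $\mathrm{sym}(\cdot)$ and $\mathrm{ddiag}(\cdot)$. On a manifold $\mathbb M$, the symbols $\mathrm{dist}$, $\exp_X$, $\log_X$ and $\mathrm{grad}$ have their Riemannian meanings, and $P_X$ projects orthogonally onto the tangent (or horizontal) space. An update rule is written $X\mapsto X^+$, so that $X(\tau+1)=X(\tau)^+$. The bandwidth is absorbed into the kernel.

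## 2 Problem setup and related work

**Problem setup:** We are given data $X_1,\dots,X_n\in\mathbb M$, coefficients $a_i$ and a gradient model $g$. Every model below is the Riemannian gradient of an explicit function $F$. Its line integral along a curve $C$ from $X$ to $Y$ is therefore

$$D_g[X|Y]:=\int_0^1\langle \dot C(t),g(C(t))\rangle_{C(t)}\,\mathrm dt=F(Y)-F(X).\tag{1}$$

A rule is *monotonically ascending* if $D_g[X(\tau)|X(\tau+1)]\ge0$ for all $\tau$. When $F$ is bounded above, these increments then tend to zero, because their sum telescopes.

On a general manifold, let $\phi=-\varphi'$ for a kernel profile $\varphi$, and put

$$F(X):=\frac12\sum_i a_i\varphi(\mathrm{dist}^2(X,X_i)),\qquad w_i(X):=a_i\phi(\mathrm{dist}^2(X,X_i)),\qquad W:=\sum_i w_i.\tag{2}$$

The model of Ashizawa et al. (2017) is $g(X)=\sum_i w_i(X)\log_X(X_i)=\mathrm{grad}\,F(X)$, and their rule is

$$X^+=\exp_X\big(g(X)/W(X)\big).\tag{3}$$

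We suppose $W(X(0))>0$, since otherwise the first step is undefined.

**Related work:** Bounding $F$ below by the tangent lines of $\varphi$ is the classical argument of Comaniciu and Meer (2002). On a curved manifold, one must also control the Hessian of the squared distance along each step. Balasubramanian and Shi (2026, Theorem 1) prove ascent for the Epanechnikov kernel assuming such a bound. Afsari et al. (2013, Theorem 4.1) obtain one for *fixed* weights by confining the iterates to a sublevel set. We borrow this sublevel-set idea. What we add is that it survives changing weights, together with an estimate that reaches the full curvature range of Theorem 3.

On the compact matrix manifolds, the rules are instances of the generalized power method for maximizing a convex function (Journée et al., 2010; see also Li, 2023). The shortest route to Theorem 1 that we know from the literature combines this convexity with the solution of the Procrustes problem by the singular value decomposition (Journée et al., 2010, Theorem 1 and Proposition 7). We keep the convexity and replace the Procrustes step by an identity for vectors of equal length, which Sasaki et al. (2022) used in their Stiefel calculation. For Theorem 1, both ingredients are thus known, and the saving comes from combining them.

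The passage from ascent to convergence follows the classical pattern of Meyer (1976) and Li et al. (2007). Recent results for polar iterations assume full rank at cluster points (Li, 2023; Shams Solari, 2026). The latter work remarks, in the setting of sparse principal components, that this assumption cannot be dropped in general.

## 3 Mode seeking on matrix manifolds

This section restates the four rules of Sasaki et al. (2022) in a common form. All four use the Euclidean metric and $g(X)=P_X(g_{\mathrm e}(X))$, where $g_{\mathrm e}=\nabla F$.

### 3.1 Iterative update rule on $\mathrm{St}(d_1,d_2)$, $\mathrm{Ob}(d_1,d_2)$ and $\mathrm{Gr}(d_1,d_2)$

The Stiefel manifold St consists of the $d_1\times d_2$ matrices with $X^\top X=I$, and the oblique manifold Ob of those with $\mathrm{ddiag}(X^\top X)=I$. With $\phi=\varphi'$, the model on both is

$$F(X)=\sum_i a_i\varphi(\langle X,X_i\rangle),\qquad g_{\mathrm e}(X)=Z(X):=\sum_i a_i\phi(\langle X,X_i\rangle)X_i.\tag{4}$$

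Points of the Grassmann manifold Gr are subspaces, represented by elements of St. The model is

$$F(X)=\frac12\sum_i a_i\varphi(\|X_i^\top X\|_{\mathrm F}^2),\qquad g_{\mathrm e}(X)=Y(X)X,\qquad Y(X):=\sum_i a_i\phi(\|X_i^\top X\|_{\mathrm F}^2)X_iX_i^\top.\tag{5}$$

All three rules read

$$X^+=g_{\mathrm e}(X)S(X)^{-1},\qquad S:=\begin{cases}(g_{\mathrm e}^\top g_{\mathrm e})^{1/2}&\text{on St and Gr},\\ \mathrm{ddiag}(g_{\mathrm e}^\top g_{\mathrm e})^{1/2}&\text{on Ob}.\end{cases}\tag{6}$$

The use of (6) presupposes that each $S(X(\tau))$ is invertible.

### 3.2 Iterative update rule on $\mathrm S^+(d)$

On the symmetric positive definite matrices, $F$, $w_i$ and $W$ are given by (2) with the Frobenius distance. The rule is

$$X^+=\frac1{W(X)}\sum_i w_i(X)X_i.\tag{7}$$

We again suppose $W(X(0))>0$. Setting $S(X):=W(X)I$ gives $g(X)=(X^+-X)S(X)$.

## 4 Convergence analysis

This section states the results and compares them with the original ones.

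### 4.1 Convergence with monotonic ascending on St, Ob, Gr and $\mathrm S^+(d)$

**Theorem 1.** *Assume that (A1) $a_i\ge0$ for all $i$, and (A2) $\varphi$ is convex and continuously differentiable, nondecreasing for* St, Ob *and* Gr*, and nonincreasing for $\mathrm S^+(d)$. Then the rules (6) and (7) satisfy*

$$D_g[X(\tau)|X(\tau+1)]\ \ge\ \tfrac12\|X(\tau+1)-X(\tau)\|_{S(X(\tau))}^2\ \ge\ 0,\tag{8}$$

*and the left-hand side tends to zero.*

The proof is in Section B. The original statement also imposes boundedness conditions for $\mathrm S^+(d)$, and the condition (A3) $\mathrm{tr}(X^\top Y(X)X)\le\mathrm{tr}\,S(X)$ along the iterates on Gr. Sasaki et al. (2022) verified (A3) for $d_2=1$ and conjectured that it is mild. Our proof shows that it always holds.

Convergence of the iterates requires two more conditions. On Gr, zeros and convergence refer to subspaces.

**Theorem 2.** *In addition to (A1) and (A2), assume that (B2) $g$ has finitely many zeros in $S_0:=\{X\mid F(X)\ge F(X(0))\}$, and (B3) the smallest singular value of $Z(X(\tau))$ on* St *and* Ob*, or of $Y(X(\tau))$ on* Gr*, is bounded below by a positive constant. Then $X(\tau)$ converges to a zero of $g$ on each of the four manifolds.*

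The proof is in Section C. The original condition (B1), that all $a_i$ be positive, is not needed. The original wording of (B3) asks for full rank at each $\tau$, whereas the accompanying proof treats the smallest singular value as a constant. The next result settles the literal reading.

**Proposition 1.** *If (B3) is weakened to full rank at each $\tau$, Theorem 2 remains true on* Ob *and* Gr*. It becomes false on $\mathrm{St}(3,3)$, even when $\phi$ and all $a_i$ are positive.*

The proof is in Section E, and no other result depends on it.

### 4.2 Monotonic ascending on $\mathbb M$

**Brief preparation:** Let the sectional curvatures of $\mathbb M$ lie in $[\kappa_0,\kappa_1]$, and let $\mathrm{inj}(\mathbb M)$ be its injectivity radius. Put

$$r_*:=\tfrac12\min\{\mathrm{inj}(\mathbb M),\ \pi/\sqrt{\kappa_1}\},$$

where the second entry is $\infty$ if $\kappa_1\le0$. Put $c(r,\kappa_0):=r\sqrt{|\kappa_0|}\coth(r\sqrt{|\kappa_0|})$ if $\kappa_0<0$, and $c(r,\kappa_0):=1$ otherwise. Balls $B(X_o,r)$ are open.

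We use the Hessian comparison theorem in the following form (Petersen, 2006; see also Afsari et al., 2013, Section 2.1.3). Suppose that the curvatures lie in $[-1,\omega^2]$. Let $r(t)$ be the distance from a fixed point to a point moving on a geodesic with squared speed $s$. Wherever $0<r<\min\{\mathrm{inj}(\mathbb M),\pi/\omega\}$,

$$\omega\cot(\omega r)\,(s-r'^2)\ \le\ r''\ \le\ \coth(r)\,(s-r'^2).\tag{9}$$

**Main theorem:** The conditions below are those of Sasaki et al. (2022), except that $\varphi$ need not be bounded.

**Theorem 3.** *Assume that (C1) $X(0)$ and all $X_i$ lie in $B(X_o,r_*/3)$, (C2) $c(4r_*/3,\kappa_0)<4$, (C3) $a_i\ge0$ for all $i$, and (C4) $\varphi$ is convex, nonincreasing and differentiable on $[0,\infty)$. Then the rule (3) is defined at every step, the iterates stay in $B(X_o,r_*)$, and*

$$0\le D_g[X(\tau)|X(\tau+1)]\to0.$$

*Moreover, if $g$ has finitely many zeros in $B(X_o,r_*)$, then $X(\tau)$ converges to one of them.*

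The proof is in Section D. The earlier proof applies Theorem 4.1 of Afsari et al. (2013) at every step, which leaves two gaps.

First, the weights change, so that theorem must be restarted at each $X(\tau)$. It requires a starting point in $B(X_o,r_*/3)$, and this is assumed only for $\tau=0$.

Second, that theorem permits step sizes below $2/c(4r_*/3,\kappa_0)$ for one half of a weighted mean of squared distances. For this function, (3) has step size $1$. The step size $1/2$ in Eq. (53) of Sasaki et al. (2022) refers to a function twice as large. Hence the citation covers only $c(4r_*/3,\kappa_0)<2$. Our proof covers all $\tau$ and the whole range (C2).

## 5 Conclusion

This paper proved the monotonic ascending theorems of Sasaki et al. (2022) from the tangent inequality and, in the curved case, Hessian comparison. The proofs remove Assumption (A3), reach the stated curvature constant, and give convergence of the iterates. They also identify the one case in which the literal convergence statement fails.

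# Supplementary Material

## A The tangent inequality for model (2)

When $W(X)>0$, freeze the weights at $X$ and define

$$f_X(Y):=\sum_i\frac{w_i(X)}{W(X)}\,\mathrm{dist}^2(Y,X_i).$$

**Lemma 1.** *Assume (C3) and (C4). If $F(X)\ge F(X(0))$, then $W(X)>0$, and for every $Y$,*

$$F(Y)-F(X)\ \ge\ \tfrac12W(X)\,\{f_X(X)-f_X(Y)\}.\tag{10}$$

*Proof.* If $W(X)=0$, every term of $F(X)$ with $a_i>0$ sits at a zero of $\varphi'$, hence at a minimum of $\varphi$. Since $W(X(0))>0$, some such term of $F(X(0))$ does not. This gives $F(X)<F(X(0))$, a contradiction. For (10), sum the inequalities $\varphi(u)-\varphi(t)\ge\phi(t)(t-u)$ with coefficients $a_i/2$, taking $t=\mathrm{dist}^2(X,X_i)$ and $u=\mathrm{dist}^2(Y,X_i)$. □

## B Proof of Theorem 1

*Proof.* Write $X=X(\tau)$ and $S=S(X)$. On St, Ob and Gr, the function $F$ is convex in the matrix $X$, because each term is a nondecreasing convex function of a convex function. The constraint gives $\|X\|_S^2=\mathrm{tr}\,S=\|X^+\|_S^2$, where on Ob we use that $S$ is diagonal. Since $\nabla F(X)=X^+S$,

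$$F(X^+)-F(X)\ \ge\ \langle X^+S,\,X^+-X\rangle\ =\ \tfrac12\|X^+-X\|_S^2.\tag{11}$$

On $\mathrm S^+(d)$, the point $X^+$ is the weighted mean, so $f_X(X)-f_X(X^+)=\|X^+-X\|_{\mathrm F}^2$. Lemma 1 then gives (8) by induction on $\tau$.

Finally, $F$ is bounded above, by compactness or by $\varphi(t)\le\varphi(0)$. Hence the increments tend to zero. □

On Gr, the middle term of (11) equals $\mathrm{tr}\,S-\mathrm{tr}(X^\top Y(X)X)$. Its nonnegativity is exactly (A3).

## C Proof of Theorem 2

We use an elementary fact.

(∗) *If a sequence in a compact metric space has finitely many cluster points and does not converge, then $X(\tau_k)\to A$ and $X(\tau_k+1)\to B$ along some subsequence, with $A\ne B$.*

Indeed, the distance from $X(\tau)$ to its nearest cluster point tends to zero. That nearest point changes infinitely often, so one particular change, from $A$ to $B$, occurs infinitely often.

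*Proof.* The iterates lie in a compact set. On $\mathrm S^+(d)$, it is the convex hull of $X(0)$ and the data. Let $X(\tau_k)\to A$, and pass to a subsequence with $X(\tau_k+1)\to B$. Then $A\in S_0$, and (8) gives in the limit

$$(B-A)S(A)=0.\tag{12}$$

On the compact manifolds, $P_X(XS(X))=0$. Thus $g(X)=P_X((X^+-X)S(X))$ in all four cases, and (12) yields $g(A)=0$. By (B2), there are finitely many cluster points.

The matrix $S(A)$ is invertible, by (B3) on the compact manifolds and by Lemma 1 on $\mathrm S^+(d)$. Hence $B=A$, and (∗) gives convergence. □

## D Proof of Theorem 3

Choose a finite $\rho\le r_*/3$ such that $B(X_o,\rho)$ contains $X(0)$ and the data. Rescale the metric and the argument of $\varphi$ so that $\rho=1$, which leaves the iterates unchanged. Then $r_*\ge3$, so $\mathrm{inj}(\mathbb M)\ge6$ and $\kappa_1\le\omega^2$ with $\omega:=\pi/6$. Since $t\coth t\ge t$, (C2) gives $\kappa_0>-1$. Thus (9) holds for $0<r<6$.

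Put $q:=r^2$ and $h:=\cos(\omega r)$. With $r\coth r\le1+r^2/3$, (9) gives

$$q''\le2s+\tfrac23\big(sq-\tfrac14q'^2\big),\qquad h''\le-\omega^2s\,h.\tag{13}$$

Both functions are smooth at $r=0$, where (13) holds with equality.

### D.1 Useful lemma

**Lemma 2.** *Let $f:=\sum_i\lambda_i\,\mathrm{dist}^2(\cdot,X_i)$, where $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. If $f(X)<4$, then $X\in B(X_o,3)$, the vector $V:=\sum_i\lambda_i\log_X(X_i)$ is defined, and $f(\exp_XV)<f(X)$ unless $V=0$.*

*Proof.* A point with $f<4$ is at distance less than $2$ from some $X_i$. Its distance is therefore less than $3$ from $X_o$ and less than $4$ from every $X_i$. In particular, $V$ is defined and $f$ is smooth on $\{f<4\}$. Put $y_0:=f(X)$ and $s:=\|V\|_X^2$, and suppose $s>0$.

*Step 1: $y_0-s/2<3$.* Let $h:=\cos(\omega\,\mathrm{dist}(\cdot,X_o))$, so that $h(X)>0$ and $h(X_i)>\sqrt3/2$. Let $\theta_i:=\omega\,\mathrm{dist}(X,X_i)<\pi$. The minimizing geodesic from $X$ to $X_i$, parametrized on $[0,1]$, stays in $B(X_o,5)$. Along it, $h''+\theta_i^2h\le0$ by (13). Integrating against $\sin(\theta_i(1-t))$ gives

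$$\frac{\theta_i}{\sin\theta_i}\,h(X_i)\ \le\ \theta_i\cot\theta_i\;h(X)+\langle\mathrm{grad}\,h,\log_X(X_i)\rangle_X,$$

where both coefficients are read as $1$ if $\theta_i=0$.

Use $\theta/\sin\theta\ge1+\theta^2/6$ and $\theta\cot\theta\le1-\theta^2/3$, and average with the weights $\lambda_i$. With $m:=\omega^2y_0<3/2$, we obtain

$$\frac{\sqrt3}2\Big(1+\frac m6\Big)\ \le\ \Big(1-\frac m3\Big)h(X)+\langle\mathrm{grad}\,h,V\rangle_X\ \le\ \sqrt{\Big(1-\frac m3\Big)^2+\omega^2s}.$$

The last step is the Cauchy–Schwarz inequality, since $h^2+\omega^{-2}\|\mathrm{grad}\,h\|^2=1$. Squaring and using $(1-m/3)^2\le1-m/2$ gives $\omega^2s\ge(3m-1)/4$. As $4\omega^2>1$, we have $s>\frac34y_0-1$. Hence $y_0-s/2<\frac58y_0+\frac12<3$.

*Step 2: comparison with a parabola.* Let

$$y(t):=f(\exp_X(tV)),\qquad p(t):=y_0-2st(1-t),\qquad t\in[0,1].$$

They agree to first order at $0$, because $\mathrm{grad}\,f(X)=-2V$. Wherever $y<4$, averaging (13) and applying Jensen's inequality gives $y''\le2s+\frac23(sy-\frac14y'^2)$. Thus, at any time when $y\le p$ and $y'=p'$, Step 1 yields

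$$y''\ \le\ 2s+\tfrac23s\,\{y_0-s+2st(1-t)\}\ \le\ 2s+\tfrac23s\,(y_0-s/2)\ <\ 4s=p''.\tag{14}$$

This applies at $t=0$, so $y'<p'$ just after $0$. As long as $y'<p'$, we have $y<p<4$, and $y$ remains smooth. At a first time in $(0,1]$ with $y'=p'$, we would have $y''\ge p''$, contradicting (14). Therefore $y(1)<p(1)=y_0$. □

Steps 1 and 2 are needed only to reach the constant $4$ in (C2). In the range $c:=c(4r_*/3,\kappa_0)<2$ addressed by the earlier citation, Hessian comparison gives $y''\le2cs<p''$ directly.

### D.2 Main proof

*Proof.* Let $X$ be any point with $F(X)\ge F(X(0))$. By Lemma 1, $W(X)>0$. Taking $Y=X(0)$ in (10) gives

$$f_X(X)\le f_X(X(0))<4,$$

because $X(0)$ and the data lie in an open ball of radius $1$. Lemma 2 with $f=f_X$ shows that $X\in B(X_o,3)$, that $X^+$ is defined, and that $f_X(X^+)\le f_X(X)$. Taking $Y=X^+$ in (10) gives

$$F(X^+)\ge F(X),$$

with strict inequality unless $g(X)=0$. By induction, this holds at every iterate. Since $F\le\frac12\varphi(0)\sum_ia_i$, the increments tend to zero, and (1) gives the assertion on $D_g$.

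For the last assertion, the iterates lie in the compact closure of $B(X_o,3)$. Let $X(\tau_k)\to A$. Then $F(A)\ge F(X(0))$, so the preceding paragraph applies to $A$. The update is continuous at $A$, since a differentiable convex function has a continuous derivative. Hence $X(\tau_k+1)\to A^+$ and $F(A^+)=F(A)$. It follows that $g(A)=0$ and $A^+=A$, and (∗) gives convergence. □

## E Proof of Proposition 1

### E.1 Proof for Ob and Gr

*Proof.* Discard the terms with $a_i=0$. Section C used (B3) only to obtain $B=A$, so suppose that $\Delta:=B-A\ne0$. We have $F(A)=F(B)$, and $\langle g_{\mathrm e}(A),\Delta\rangle=0$ by (11) and (12). By convexity, $F$ is constant on the segment $[A,B]$, and each of its terms is affine there. We claim that

$$\langle g_{\mathrm e}(X),\Delta\rangle\le0\quad\text{for all }X\text{ near }A.\tag{15}$$

On Ob, monotonicity of $\phi$ gives $\phi(\langle X,X_i\rangle)\langle X_i,\Delta\rangle\le\phi(\langle B,X_i\rangle)\langle X_i,\Delta\rangle$ for $X$ near $A$. Summing and using $\langle g_{\mathrm e}(B),\Delta\rangle=0$ proves (15).

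On Gr, put $q_i(X):=\|X_i^\top X\|_{\mathrm F}^2$. The $i$-th term of (15) is $a_i\phi(q_i(X))\langle X_i^\top X,X_i^\top\Delta\rangle$, which vanishes if $X_i^\top\Delta=0$. Otherwise $q_i$ is strictly convex on $[A,B]$, and there are two cases.

- If $q_i(B)\le q_i(A)$, the inner product in this term is negative near $A$.
- If $q_i(B)>q_i(A)$, note that $\varphi(q_i(A))$ exceeds the tangent approximation of $\varphi\circ q_i$ from $B$ by at least $\phi(q_i(B))\|X_i^\top\Delta\|_{\mathrm F}^2$. Since $\varphi\circ q_i$ is affine on the segment, $\phi(q_i(B))=0$. Hence $\phi(q_i(X))=0$ near $A$.

This proves (15). We now contradict it at $X=X(\tau_k)$ for large $k$. Write $\langle g_{\mathrm e}(X),\Delta\rangle=\mathrm{tr}(GS)$, where $G:=\Delta^\top X^+$ and $S=S(X)$ is positive definite. The limit of $G$ is $\Delta^\top B$.

On Ob, $S$ is diagonal. The entry $G_{jj}$ is zero if the column $\Delta_j$ is zero, and otherwise tends to $\frac12\|\Delta_j\|^2>0$. Thus $\mathrm{tr}(GS)>0$.

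On Gr, the limit $I-A^\top B$ vanishes on $K:=\ker\Delta$ and has symmetric part $\frac12\Delta^\top\Delta$, so its kernel is $K$. Since $\mathrm{rank}\,G\le\mathrm{rank}\,\Delta$, we have $\ker G\to K$. Choose orthogonal matrices $R_k\to I$ with $R_kK=\ker G$. Replace the representative $X$ by $XR_k$, which replaces $X^+$ by $X^+R_k$ and $S$ by $R_k^\top SR_k$. Now both $G$ and $G^\top$ vanish on $K$, and $\mathrm{sym}(G)$ is positive definite on $K^\perp$ for large $k$. Again $\mathrm{tr}(GS)>0$, contradicting (15). □

### E.2 Counterexample on $\mathrm{St}(3,3)$

*Proof.* We construct iterates whose determinants alternate in sign. Let $J:=\mathrm{diag}(1,1,-1)$, $Q:=(I+J)/2$, and

$$U_j:=\begin{pmatrix}0&0&1\\-s_j&\gamma_j&0\\ \gamma_j&s_j&0\end{pmatrix},\qquad(\gamma_1,s_1)=(-\tfrac45,\tfrac35),\qquad(\gamma_2,s_2)=(\tfrac35,\tfrac45).$$

The functions $\ell_j(X):=\langle X,U_j\rangle-\gamma_j$ vanish at $I$ and $J$, which are the only maximizers of $\langle Q,\cdot\rangle$ on $\mathrm{St}(3,3)$. For invertible $Z$, the polar factor $\Pi(Z):=Z(Z^\top Z)^{-1/2}$ maximizes $\langle Z,\cdot\rangle$, by the identity in (11).

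*Small perturbations of $Q$.* Let $E\in\{I,J\}$ and $\varepsilon:=\det E$. Write $X=Ee^\Omega$, where $\Omega$ is skew-symmetric with $(\Omega_{12},\Omega_{13},\Omega_{23})=(x,y,z)$. Then

$$\langle Q,X\rangle=2-x^2-\tfrac12(y^2+z^2)+O(\|\Omega\|^3),\qquad \ell_k(X)=s_kx+(1-\varepsilon\gamma_k)y-\varepsilon s_kz+O(\|\Omega\|^2).$$

In particular, both maxima are nondegenerate. Since $\det(Q+uU_j)=-u^2(\gamma_j+u)$, the matrix $\Pi(Q+uU_j)$ tends to $I$ for $j=1$ and to $J$ for $j=2$ as $u\downarrow0$. The implicit function theorem and the expansions give

$$\ell_k(\Pi(Q+uU_j))=u\big\{\tfrac32s_js_k+(1-\varepsilon\gamma_j)(1-\varepsilon\gamma_k)\big\}+O(u^2),$$

which is positive for small $u>0$. Adding a much smaller positive multiple of the other matrix $U_{3-j}$, we obtain the following by continuity.

(†) *For either $E\in\{I,J\}$, there are arbitrarily small $u_1,u_2>0$ such that $Q+u_1U_1+u_2U_2$ is invertible, and its polar factor is arbitrarily close to $E$ and satisfies $\ell_1,\ell_2>0$.*

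*The model.* Call $\psi$ *admissible* if it is continuous and nondecreasing, equals $0$ on $(-\infty,0]$ and $1$ on $[\frac1{10},\infty)$, and satisfies $\psi(t)\le10t$ for $t\ge0$. For admissible $\psi_1,\psi_2$, put

$$\phi(t):=1+\psi_1(t-\gamma_1)+\psi_2(t-\gamma_2).$$

Let $\varphi$ be the primitive with $\varphi(t)=3t$ for $t\ge\frac7{10}$, so that (A2) holds. Take the data $I,J,U_1,-U_1,U_2,-U_2$ with coefficients $\frac16,\frac16,\delta,\frac\delta3,\delta,\delta$. On an open neighborhood $N$ of $\{I,J\}$, independent of $\delta$ and $\psi_j$,

$$Z(X)=Q+\delta\psi_1(\ell_1(X))U_1+\delta\psi_2(\ell_2(X))U_2.\tag{16}$$

*Assumption (B2).* Let $e(X)$ be the Frobenius distance from $X$ to $\{I,J\}$. By nondegeneracy, we may shrink $N$ so that $\|P_X(Q)\|_{\mathrm F}\ge b\,e(X)$ on $N$ for some $b>0$. The last two terms of (16) have total norm at most $60\delta\,e(X)$. For $\delta<b/60$, the only zeros of $g$ in $N$ are therefore $I$ and $J$.

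Next, $3t\le\varphi(t)\le3\max\{t,\frac7{10}\}$. The first two terms of $F$ thus sum to at most $\max\{\langle Q,X\rangle,\frac{37}{20}\}$, which is bounded away from $2$ outside $N$. Near $I$, they sum to $\langle Q,X\rangle$. The other terms contribute at most $30\delta$ in absolute value. Fix $\delta>0$ small enough. Then $S_0\subset N$ whenever $X(0)$ is close enough to $I$, and (B2) holds for every admissible pair $\psi_1,\psi_2$.

*The iterates.* By (†), choose such an $X(0)$ with $0<\ell_j(X(0))<\frac1{10}$. Given $X(\tau)$, use (†) to choose positive numbers $u_j(\tau)\le10\delta\,\ell_j(X(\tau))$, decreasing in $\tau$, such that

$$X(\tau+1):=\Pi\big(Q+u_1(\tau)U_1+u_2(\tau)U_2\big)$$

lies in $N$, has determinant $-\det X(\tau)$, and satisfies $0<\ell_j(X(\tau+1))<\frac12\ell_j(X(\tau))$.

Define $\psi_j$ on $[0,\frac1{10}]$ by linear interpolation through $(0,0)$, $(\frac1{10},1)$ and the points $(\ell_j(X(\tau)),u_j(\tau)/\delta)$, and extend it by constants. These functions are admissible, and (16) shows that $X(\tau)$ obeys the rule (6). Every $Z(X(\tau))$ has full rank, but $\det X(\tau)=(-1)^\tau$, so the sequence does not converge. □
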